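# Maximal speed-up of interacting annealing processes on acyclic networks

Claude

*Autonomous unpublished manuscript*

**Summary.** Several processors run the same finite Markov chain for $N$ rounds from a common state. They copy one another's states along the arcs of a directed graph, by an arbitrary adaptive rule. For schemes which reach their target with probability at least $1/2$, we ask how many independent runs of the same length may be needed to do as well. For a fixed acyclic graph whose longest path has $d$ arcs, the worst case over all chains and rules is $2^{d\sqrt{2\log_2 N}}$, up to a power of $\log N$. A directed cycle makes it exponential in $N$. The Azencott–Graffigne scheme for Metropolis annealing attains the acyclic bound, up to such a power, on landscapes which depend on $N$ and have a single global minimum.

*Mathematics Subject Classification (2020):* 60J10, 60E15, 68W10, 90C59

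## 1 Introduction

Let $Q_1,\dots,Q_N$ be Markov kernels on a finite set $E$. Let $(X_n)_{0\le n\le N}$ be the corresponding chain, started at a point $o$, and let $A\subset E$ be a target. The main example is simulated annealing. There $A$ is the set of minima of an energy $U$, and $Q_n$ is the Metropolis kernel

$$K_T(x,y)=q(x,y)\,e^{-(U(y)-U(x))^+/T},\qquad x\ne y, \tag{1}$$

at a temperature $T=T_n$, where $q$ is a symmetric irreducible kernel. If $f=P(X_N\notin A)$, then $m$ independent runs all fail with probability $f^m$. For a fixed landscape, the best cooling schedule gives a failure probability of order $N^{-\alpha}$ (O. Catoni [4], A. Trouvé [13]). Thus $p$ independent processors reach the exponent $p\alpha$.

P. van Laarhoven and E. Aarts [9] argued that processors which exchange their states should do better. R. Azencott and C. Graffigne [3] formalized the following scheme. In round $n$, processor $k$ makes $r$ annealing steps from its state $Z^k_{n-1}$ and arrives at $Y^k_n$. Then $Z_n^1=Y_n^1$ and, for $k\ge2$,

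$$Z_n^k=\begin{cases}Y_n^k&\text{if }U(Y_n^k)<U(Z_n^{k-1}),\\ Z_n^{k-1}&\text{otherwise.}\end{cases}\tag{2}$$

Trouvé [12] proved that the exponent of this scheme is at most $p\alpha$ when the global minimum is unique. His theorem concerns one rule and a fixed landscape, and its constants depend on the landscape in an uncontrolled way. He pointed out that the comparison for finite schedules is therefore left open. This matters because, in applications, $E$ is much larger than $N$.

We make the comparison at a finite horizon, for all chains and all copying rules at once. Let $G$ be a directed graph on the processors. After each move, a processor may replace its state by that of an in-neighbour. This decision may use the history of all the processors and full knowledge of the landscape. Let $F$ be the probability that no processor ends in $A$. We call $\ln F/\ln f$ the *speed-up*: it is the number of independent runs with the same failure probability. Let $S$ be the supremum of the speed-ups of the schemes on $G$ with $F\le1/2$. Our main result gives, for a fixed acyclic graph whose longest path has $d$ arcs,

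$$\log_2 S=d\sqrt{2\log_2N}+O(\log\log N).\tag{3}$$

The full statement covers graphs which grow with $N$. It also allows a limited number of unrestricted exchanges at adaptively chosen times.

By (3), any such scheme on a fixed acyclic graph can be replaced by $N^{o(1)}$ independent runs, whatever the state space, the energy, the schedule and the rule. On the other hand, the speed-up is not bounded by $p$, nor by any power of $\log N$. We show that rule (2) itself attains (3), with $d=p-1$, on suitable landscapes with a unique global minimum. So the conclusion of [12] does not hold uniformly in the landscape.

It has been known since D. Aldous and U. Vazirani [1] that unrestricted copying can give an exponential gain, and one directed cycle is enough for this (Sect. 4.6). Restricted interaction has been studied for the stability of particle filters [15]. Recent work treats rewinding [2], parallel and restarted random walks [5], and the number of particles needed in guided sampling [6]. For the quantity in (3) we know of no earlier estimate. A direct count of ancestral lines bounds the gain in success probability only by $O(N^d)$.

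Cycle decompositions give no estimates uniform in $E$, so we study instead the density of an ancestral line with respect to the free chain. For a line copied once, this density behaves as a subadditive functional of the time interval, with conditional mean at most one. If the functional were additive, Khasminskii's lemma [8] would bound all its moments (see [10] for related John–Nirenberg inequalities). Subadditivity costs the factor $2^{\sqrt{2\log_2N}}$. The examples which show that this factor is necessary alternate conjunctions and repetitions, in the manner of Moore and Shannon [11] and Valiant [14].

Section 2 contains the definitions. In Sect. 3 we prove the moment inequality and pass from it to failure probabilities. The main results are stated and proved in Sect. 4.

## 2 Some basic facts about copying systems

### 2.1 Networks and speed-up

**Definition 1.** *A copying system with $p$ processors for the kernels $Q_1,\dots,Q_N$ consists of adapted $E^p$-valued variables $\mathbf Y_n,\mathbf Z_n$ and adapted random maps $\pi_n$ of $\{1,\dots,p\}$ into itself, on a probability space with a filtration $(\mathcal F_n)$. We require that $\mathbf Z_0$ be deterministic and that, for $1\le n\le N$,*

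$$P(\mathbf Y_n=\mathbf y\mid\mathcal F_{n-1})=\prod_{k=1}^pQ_n(Z^k_{n-1},y^k),\qquad Z_n^k=Y_n^{\pi_n(k)}.\tag{4}$$

*The failure probability for a target $A$ is $F=P(Z_N^k\notin A\text{ for all }k)$.*

**Definition 2.** *A network is a directed graph $G$ on $\{1,\dots,p\}$, without loops or multiple arcs. Round $n$ is regular if, for every $k$, either $\pi_n(k)=k$ or $\pi_n(k)\to k$ is an arc. Any other round is called a synchronization. A $(G,R)$-system is a copying system which almost surely has at most $R$ synchronizations.*

Scheme (2) is a $(G,0)$-system for $Q_n=K_{T_n}^r$, where $G$ has all the arcs $k\to l$ with $k<l$. A scheme in which the processors run separately, and restart $R$ times from the best current state, is a $(G,R)$-system for the graph without arcs.

**Definition 3.** *The maximal speed-up is*

$$S(G,R,N)=\sup\frac{\ln F}{\ln f},\qquad f=P(X_N\notin A\mid X_0=o).$$

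*The supremum is over all finite sets $E$, kernels, targets, points $o$ and $(G,R)$-systems started at $(o,\dots,o)$, such that $0<f<1$ and $F\le1/2$.*

Independent processors show that $S\ge1$. Moreover $-\ln(1-u)\le2u$ for $u\le1/2$. Hence, if some $(G,R)$-system started at $(o,\dots,o)$ has $F\le1/4$, while a single run succeeds with probability $u>0$, then

$$S(G,R,N)\ge 1/(2u).\tag{5}$$

To *freeze* a system at a stopping time $\tau$ means to take $\pi_n$ equal to the identity for $n\ge\tau$, and to generate the moves after round $\tau$ with fresh randomness. Freezing creates no synchronization.

**Notation 1.** *We put $\Lambda_N=2^{\sqrt{2\log_2N}}$. For an acyclic network we put*

$$\Phi_G(z)=\sum_\gamma z^{|\gamma|},$$

*where $\gamma$ ranges over the directed paths of $G$, single vertices included, and $|\gamma|$ is the number of arcs. The letter $C$ denotes absolute constants, which may change from line to line.*

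### 2.2 Ancestral lines

Let $0\le a\le b\le N$. The ancestors of processor $k$ on $[a,b]$ are defined by $k_b=k$ and $k_{n-1}=\pi_n(k_n)$. Deleting consecutive repetitions from $(k_a,\dots,k_b)$ gives the *route* of $k$ on $[a,b]$. For a sequence $\gamma=(\gamma_0,\dots,\gamma_j)$, let $\mathcal L_{a,b}(\gamma)\in\mathcal F_b$ be the event that the route of $\gamma_j$ on $[a,b]$ is $\gamma$. We write $Q_{a,b}=Q_{a+1}\cdots Q_b$.

Let $B\in\mathcal F_a$ be an event of positive probability on which $Z_a^{\gamma_0}=x$. Prescribe the ancestors $k_n$, with $k_a=\gamma_0$, and their states $Z_n^{k_n}=x_n$. In round $n$, processor $k_{n-1}$ must then move from $x_{n-1}$ to $x_n$. By (4), the prescription has conditional probability at most $\prod_nQ_n(x_{n-1},x_n)$ given $B$. Summing over prescriptions, we get

$$P\big(\mathcal L_{a,b}(\gamma),\ Z_b^{\gamma_j}=y\mid B\big)=\rho(y)\,Q_{a,b}(x,y)\qquad\text{with}\quad0\le\rho\le\binom{b-a}{j}.\tag{6}$$

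**Definition 4.** *We call $\rho$ a density of order $j$. We denote by $m_s(j,h)$ the supremum of $\sum_y\rho(y)^sQ_{a,b}(x,y)$ over all densities of order $j$ with $b-a\le2^h$, in all copying systems.*

The measure in (6) has mass at most one. Hölder's inequality for this measure gives

$$m_1(j,h)\le1,\qquad m_t(j,h)\le m_s(j,h)^{(t-1)/(s-1)}\quad(1<t\le s).\tag{7}$$

Note also that $\rho\le1$ if $j=0$ or if $b-a\le1$.

## 3 From ancestral lines to failure probabilities

### 3.1 Moments of the density along a route

We cut the time interval in two. The copies along a route occur all in the first half, all in the second half, or in both halves. It is important to treat the first two cases together, since Minkowski's inequality would lose a factor $2$ between them.

**Lemma 1.** *Let $j\ge1$ and $s\ge2$ be integers, and write $m_t(i)$ for $m_t(i,h)$. Then*

$$m_s(j,h+1)^{1/s}\le\Big(2m_s(j)+\sum_{t=1}^{s-1}\binom st m_t(j)\,m_{s-t}(j)\Big)^{1/s}+\sum_{i=1}^{j-1}\big(m_s(i)\,m_s(j-i)\big)^{1/s}.$$

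*Proof.* Let $\rho$ be the density associated with $\gamma$, $B$, $x$ and an interval $[a,c]$ of length at most $2^{h+1}$. Choose $b$ so that $[a,b]$ and $[b,c]$ have length at most $2^h$. We have

$$\mathcal L_{a,c}(\gamma)\subset\bigcup_{i=0}^j\mathcal L_{a,b}(\gamma_0,\dots,\gamma_i)\cap\mathcal L_{b,c}(\gamma_i,\dots,\gamma_j).$$

Let $\rho_i$ be the density of $(\gamma_0,\dots,\gamma_i)$ on $[a,b]$ given $B$. Let $\rho'_i(y,\cdot)$ be the density of $(\gamma_i,\dots,\gamma_j)$ on $[b,c]$ given

$$B\cap\mathcal L_{a,b}(\gamma_0,\dots,\gamma_i)\cap\{Z_b^{\gamma_i}=y\},$$

or zero if this event is null. For the free chain started at $X_a=x$, the inclusion gives

$$\rho(X_c)\le\mathbb E\Big[\sum_{i=0}^j\rho_i(X_b)\,\rho_i'(X_b,X_c)\ \Big|\ X_c\Big].$$

Densities of order zero are at most one. So the terms $i=j$ and $i=0$ are at most $\xi=\rho_j(X_b)$ and $\eta=\rho_0'(X_b,X_c)$ respectively. Both $\mathbb E\xi^s$ and $\mathbb E\eta^s$ are at most $m_s(j)$. Conditioning on $X_b$ gives $\mathbb E[\xi^t\eta^{s-t}]\le m_t(j)m_{s-t}(j)$ for $0<t<s$. In the same way, the term of index $i$ has $s$-th moment at most $m_s(i)m_s(j-i)$. We conclude by Jensen's inequality, Minkowski's inequality and the binomial expansion of $(\xi+\eta)^s$. □

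The mixed moments will be controlled by an elementary bound.

**Lemma 2.** *Let $2\le w\le s$ be integers and put $x_t=(t\vee w)/s$. For $1\le t<s$,*

$$\binom st x_t^{\,t-1}x_{s-t}^{\,s-t-1}\le2s\,2^w.$$

*Proof.* Put $t'=s-t$. We have $1/(x_tx_{t'})\le s^2/(tt')\le2s$ and $\binom st\le s^s/(t^t\,t'^{\,t'})$. It remains to show that

$$\Big(\frac{t\vee w}{t}\Big)^t\Big(\frac{t'\vee w}{t'}\Big)^{t'}\le2^w.$$

Each factor is at most $e^{w/e}\le2^w$, which suffices if one of them equals one. Otherwise $t,t'<w$, and by convexity the product is at most $(2w/s)^s$. This expression decreases in $s$ for $s\ge w$, and equals $2^w$ at $s=w$. □

We can now prove the basic inequality. Doubling the interval roughly doubles each moment of high order. At scale $2^h$ we use this only for orders above $\sqrt{2h}$, and recover the lower orders from (7). The norms then grow by a factor of about $2^{1/\sqrt{2h}}$ at each scale.

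**Proposition 1.** *For all integers $H\ge1$, $s\ge\sqrt{2H}+2$ and $j\ge0$,*

$$m_s(j,H)\le z^{\,j(s-1)},\qquad\text{where}\quad z=2200\,H^3s\,2^{\sqrt{2H}}.\tag{8}$$

*Proof.* The case $j=0$ is clear. For $0\le h\le H$ and $j\ge1$ put

$$s_h=\lfloor\sqrt{2h}\rfloor+2,\qquad\Gamma_h=4H\,e^{h/H}\,2^{\sqrt{2h}},\qquad c_j=(14H)^{2(j-1)}j^{-4}.$$

Then $\Gamma_h\ge H2^{s_h}$ and $c_j\ge1$. We prove by induction on $h$ that

$$m_s(j,h)\le\big(c_j(s\Gamma_h)^j\big)^{s-1}\qquad\text{for all integers }j\ge1,\ s\ge s_h.\tag{9}$$

For $h=H$ this implies (8), because $4e\cdot14^2<2200$. For $h=0$ it holds because $\rho\le1$.

Assume (9) at some $h<H$, and fix $s\ge s_{h+1}$. Put $w=s_h$, $\beta_j=c_j(s\Gamma_h)^j$ and $\theta=\Gamma_{h+1}/\Gamma_h$. We must show that $m_s(j,h+1)\le(\theta^j\beta_j)^{s-1}$. Since

$$\sqrt{2h+2}-\sqrt{2h}\ge\frac1{\sqrt{2h+2}}\ge\frac1{s-1},$$

we have $\theta\ge2^{1/(s-1)}e^{1/H}$.

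By (7) and the induction hypothesis at order $t\vee w$, we have $m_t(j,h)\le(x_t\beta_j)^{t-1}$ for $1\le t\le s$. Moreover $\beta_j\ge sH2^w$. By Lemma 2, the first bracket in Lemma 1 is therefore at most

$$2\beta_j^{s-1}+2s(s-1)2^w\beta_j^{s-2}\le2\beta_j^{s-1}\Big(1+\frac{s-1}H\Big)\le(\theta\beta_j)^{s-1}.$$

This settles the case $j=1$.

Let $j\ge2$ and $\omega=1-1/s\ge1/2$. For $0<i<j$,

$$\frac{\beta_i\beta_{j-i}}{\beta_j}=\frac1{(14H)^2}\Big(\frac1i+\frac1{j-i}\Big)^4\le1.$$

Hence the last sum in Lemma 1 is at most

$$\sum_{i=1}^{j-1}(\beta_i\beta_{j-i})^\omega\le\frac{\beta_j^\omega}{14H}\sum_{i=1}^{j-1}\Big(\frac1i+\frac1{j-i}\Big)^2\le\frac{\beta_j^\omega}{14H}\cdot\frac{4\pi^2}6\le\frac{\beta_j^\omega}{2H}.$$

Finally $\theta^{2\omega}-\theta^\omega\ge\omega\ln\theta\ge1/(2H)$. Lemma 1 thus gives $m_s(j,h+1)^{1/s}\le(\theta^2\beta_j)^\omega$, which completes the induction. □

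### 3.2 Success probability on an acyclic network

Without synchronizations it suffices to sum over the routes. A synchronization could occur in any of the $N$ rounds, but a maximal inequality avoids summing over these choices.

**Proposition 2.** *Let $G$ be acyclic and $N\le2^H$, with $H$, $s$ and $z$ as in Proposition 1. Consider a $(G,R)$-system started at $(o,\dots,o)$, and put $u=1-f$. Then*

$$1-F\le\big(s\,\Phi_G(z)\big)^{R+1}u^{1-2/s}.\tag{10}$$

*Proof.* We allow any initial vector $\mathbf Z_0$. Put

$$u_n(x)=P(X_N\in A\mid X_n=x),\qquad M_n=\max_ku_n(Z_n^k).$$

If $R=0$, every route is a directed path of $G$. By (6), Hölder's inequality and (8), the probability that the last processor of a path $\gamma$ has route $\gamma$ and ends in $A$ is at most $z^{|\gamma|}M_0^{1-1/s}$. Hence every $(G,0)$-system satisfies

$$1-F\le\Phi_G(z)\,M_0^{1-1/s}.\tag{11}$$

In general, let $\tau$ be the first synchronization, or $N$ if there is none. Fix $t>M_0$. Modify the chain by redirecting to a new absorbing state $\dagger$ every move which, in round $n$, arrives at a point $y$ with $u_n(y)\ge t$. The process $u_n(X_n)$ is a martingale. By Doob's inequality, the modified chain started at any $Z_0^k$ is absorbed with probability at most $M_0/t$.

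Run the system with these redirections, and freeze it at the earlier of $\tau$ and the first redirection. The result is a $(G,0)$-system for the modified chain. It ends with a processor at $\dagger$ whenever $M_\tau\ge t$ in the original system. So (11) gives

$$P(M_\tau\ge t)\le\Phi_G(z)\,(M_0/t)^{1-1/s}.$$

Integrating against $d(t^{1-2/s})$ over $t>M_0$, we obtain

$$\mathbb E\,M_\tau^{1-2/s}\le\big(1+(s-2)\Phi_G(z)\big)M_0^{1-2/s}\le s\,\Phi_G(z)\,M_0^{1-2/s}.$$

Conditionally on $(\tau,\mathbf Z_\tau)$, the remaining rounds form a copying system, to which the same estimate applies. After $R+1$ applications we have reached time $N$. Since $M_N$ is the indicator of success, (10) follows. □

### 3.3 Small failure probabilities

Inequality (10) says nothing when a single run is already likely to succeed. The next result extends the comparison to this range. We condition the moves on failure by Doob's transform. The entropy cost of this conditioning is then bounded by turning it into a success probability for another chain.

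**Proposition 3.** *Fix $G$, $R$, $N$ and $\mu>0$. Assume that, for all chains and targets, every $(G,R)$-system with a common initial state and $F\le1/2$ satisfies $1-f\ge1/\mu$. Then $S(G,R,N)\le15\mu$.*

*Proof.* Take such a system with $0<f<1$, and put $\varphi=\ln(1/f)$. Then $\mu\varphi\ge1$. Let $h_n(x)=P(X_N\notin A\mid X_n=x)$ and

$$\hat Q_n(x,y)=Q_n(x,y)\,h_n(y)/h_{n-1}(x),$$

with $\hat Q_n(x,\cdot)=Q_n(x,\cdot)$ if $h_{n-1}(x)=0$. Let $I_n(x)\ge0$ be the relative entropy of $\hat Q_n(x,\cdot)$ with respect to $Q_n(x,\cdot)$. For the chain $\hat X$ with kernels $\hat Q_n$ started at $o$, a telescoping sum gives

$$\mathbb E\sum_{n=1}^NI_n(\hat X_{n-1})=\varphi.\tag{12}$$

Let $\hat P$ have density $\prod_{n,k}(\hat Q_n/Q_n)(Z_{n-1}^k,Y_n^k)$ with respect to $P$. Under $\hat P$ we have a $(G,R)$-system for the kernels $\hat Q_n$. It fails almost surely, since $h_n(Y_n^k)>0$ for all $n$ and $k$. Put

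$$\Sigma_n=\sum_{t=1}^n\sum_{k=1}^pI_t(Z_{t-1}^k),\qquad\delta=\frac1{2\mu\varphi}.$$

Consider the chain which, from $x$ in round $n$, jumps to an absorbing state $\dagger$ with probability $1-e^{-\delta I_n(x)}$, and otherwise moves by $\hat Q_n$. By (12), it reaches $\dagger$ with probability at most $\delta\varphi<1/\mu$. Add these jumps to the system under $\hat P$, using independent randomness, and freeze it at the first jump. This gives a $(G,R)$-system whose failure probability for the target $\{\dagger\}$ is $\hat{\mathbb E}\,e^{-\delta\Sigma_N}$. By the assumption, this number exceeds $1/2$. Therefore

$$\hat P(\Sigma_N\le2/\delta)\ge1/2-e^{-2}>1/3.$$

Now define $\tilde P$ like $\hat P$, but keep in the density only the rounds with $\Sigma_n\le2/\delta$. This is a probability, because $\Sigma_n$ is $\mathcal F_{n-1}$-measurable. By the chain rule, its relative entropy with respect to $P$ is

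$$\tilde{\mathbb E}\sum_{n=1}^N(\Sigma_n-\Sigma_{n-1})\mathbf 1_{\Sigma_n\le2/\delta}\le2/\delta.$$

The measures $\tilde P$ and $\hat P$ agree on $\{\Sigma_N\le2/\delta\}$. So the failure probability $\tilde F$ under $\tilde P$ is at least $1/3$. Restricting both $\tilde P$ and $P$ to the partition into failure and success, we see that the relative entropy is at least $\tilde F\ln(1/F)-\ln2$. Hence

$$\ln(1/F)\le3(4\mu\varphi+\ln2)\le15\mu\varphi.\qquad\square$$

## 4 Interacting multiple searches on a network

### 4.1 Main results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be an acyclic network with $p$ vertices whose longest path has $d$ arcs. Let $N\ge2$, $R\ge0$ and $\kappa=(C\log_2(pN))^{4(d+1)}$. Then*

$$S(G,R,N)\le\big(\kappa\,\Phi_G(\Lambda_N)\big)^{R+1}.$$

*If moreover $N\ge C$ and $(d+1)(R+1)\le\Lambda_N$, then*

$$S(G,R,N)\ge\big(\Phi_G(\Lambda_N)/\kappa\big)^{R+1}.$$

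Since $\Phi_G$ has degree $d$, this contains (3). The next theorem shows that, for the network of scheme (2), the lower bound needs neither a special rule nor a special dynamics.

**Theorem 2.** *For every $p\ge2$ there is a constant $C_p$ such that the following holds for $N\ge C_p$. There exist a finite set $E$, a symmetric irreducible kernel $q$, an energy $U$ with a unique minimizer $x_*$, and a point $o$, all depending on $p$ and $N$, such that:*

*(i) for every sequence of temperatures, the annealing process (1) started at $o$ visits $x_*$ within $N$ steps with probability at most $C_p\big(\sqrt{\log_2N}/\Lambda_N\big)^{p-1}$;*

*(ii) at every sufficiently low constant temperature, scheme (2) with $r=1$, started at $(o,\dots,o)$, satisfies $P(Z_N^p=x_*)\ge3/4$.*

*Remark 1.* For the network of scheme (2), $\Phi_G(z)=((1+z)^p-1)/z$. Uniformly in $p\le\Lambda_N$, we get

$$\log_2S(G,0,N)=(p-1)\sqrt{2\log_2N}+O(p\log\log N).$$

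Every acyclic network embeds in this one. Hence, for fixed $c>0$, the least number of processors with which a speed-up $N^c$ is possible on an acyclic network without synchronization is asymptotic to $c\sqrt{(\log_2N)/2}$.

*Remark 2.* For a time-homogeneous chain, the independent runs can be replaced by one long run. Suppose that from every common initial state some $(G,R)$-system visits $A$ within $N$ rounds with probability at least $1/2$. Make $A$ absorbing and freeze the system at the first visit. With $S=S(G,R,N)$, a single run then avoids $A$ for $N$ steps with probability at most $2^{-1/S}$, from any state. Its mean hitting time of $A$ is thus at most $2NS$. For fixed $R$ and a fixed acyclic $G$, this is $N^{1+o(1)}$.

*Remark 3.* Some restriction such as $F\le1/2$ is needed. If success means tossing $N$ heads with a fair coin, a single run succeeds with probability $2^{-N}$. A second processor which copies the first whenever the first is doing better succeeds with probability $(1+N/2)2^{-N}$. This range is covered by (10), with $s$ of order $\log(N/u)$.

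### 4.2 Proof (upper bound)

Put $\ell=\log_2(pN)$, $H=\lceil\log_2N\rceil$ and $s=\lceil\ell\rceil+4$. The number $z$ of (8) satisfies $z\le C\ell^4\Lambda_N$. If $F\le1/2$, Proposition 2 gives

$$1/u\le\big(2s\,\Phi_G(z)\big)^{(R+1)s/(s-2)}.$$

Since $\Phi_G(z)\le(pz)^{d+1}$ and $pz\le C^s$, we have $(2s\,\Phi_G(z))^{2/(s-2)}\le C^{d+1}$. Moreover $\Phi_G(z)\le(C\ell^4)^d\,\Phi_G(\Lambda_N)$. Hence

$$1/u\le\big(C^{d+1}\ell^{4d+1}\,\Phi_G(\Lambda_N)\big)^{R+1},$$

and Proposition 3 gives the upper bound of Theorem 1. □

### 4.3 Proof (lower bound) – Step 1

We first treat a single arc.

**Definition 5.** *A track of length $n$ is a Markov chain which passes successively through finite layers $E_0=\{o\},E_1,\dots,E_n=\{+,-\}$. Each layer is totally ordered from better to worse, and $+$ is better than $-$. A lottery is a track of length one.*

*A leader and a follower start at $o$ and make independent moves. After each move, the follower takes the better of their two states. We denote by $u$ and $v$ the respective probabilities that they end at $+$.*

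The follower ends at $+$ whenever the leader does. We use two operations on tracks.

To put tracks *in series*, identify the state $+$ of each with the origin of the next. Join the state $-$ of each to the state $-$ of the next by a deterministic line of new states, each the worst of its layer. For two copies of a track in series, the probabilities become

$$u'=u^2,\qquad v'=uv+(v-u)u.\tag{13}$$

Indeed, both processors pass the first copy with probability $u$. With probability $v-u$ only the follower passes it, and the follower then runs the second copy alone.

To *repeat* a track $k$ times, take $k$ copies and identify the state $-$ of each with the origin of the next. Join successive states $+$ by deterministic lines of new states, each the best of its layer. Both $1-u$ and $1-v$ are then raised to the power $k$.

Write $\bar u=-\ln(1-u)$, $\bar v=-\ln(1-v)$ and $g=\bar v/\bar u$. Repetition multiplies $\bar u$ and $\bar v$ by $k$ and preserves $g$. Putting two copies in series nearly doubles $g$, but makes success rare. We alternate the two operations.

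**Lemma 3.** *For $N\ge C$ and every integer $\lambda\ge1$, there is a track of length at most $\lambda N/\Lambda_N^2$ with*

$$v\ge1-e^{-\lambda},\qquad0<u\le C\lambda\sqrt{\log_2N}/\Lambda_N.$$

*Its layers have at most $C\sqrt{\log_2N}$ states, and each state is visited with positive probability.*

*Proof.* Fix an integer $J\ge1$ and put $\delta=1/(12J)$. We construct tracks $\mathsf T_0,\dots,\mathsf T_J$, each with $\delta/2\le\bar v\le\delta$. Let $g_i$ be the ratio $g$ of $\mathsf T_i$. We start with the lottery with $\bar u=\delta/2$, for which $\bar v=\delta$ and $g_0=2$.

Given $\mathsf T_i$, put two copies in series. By (13), $uv\le v'\le v^2$, so that $\bar v'\le\delta$. We obtain $\mathsf T_{i+1}$ by repeating the result $k_i=\lfloor\delta/\bar v'\rfloor$ times. This brings $\bar v$ back into $[\delta/2,\delta]$.

For $0\le x\le\delta$ we have $x\le-\ln(1-x)\le x/(1-\delta)$. Since $v'/u'=2v/u-1$, it follows that

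$$2(1-2\delta)g_i-1\le g_{i+1}\le\frac{2g_i}{1-2\delta}.$$

As $\delta\le1/12$, the left inequality implies $g_{i+1}-\frac32\ge2(1-2\delta)(g_i-\frac32)$. Since $(1-2\delta)^J\ge5/6$, we get

$$2^i/3\le g_i\le3\cdot2^i\qquad(0\le i\le J).$$

For the track $\mathsf T_i$, therefore,

$$\bar v'\ge uv\ge(1-\delta)^2\,\bar v^2/g_i\ge\delta^2\,2^{-i}/15.$$

So the length is multiplied at step $i$ by $2k_i\le360J\,2^i$.

Finally, repeat $\mathsf T_J$ exactly $24J\lambda$ times. The resulting track has $\lambda\le\bar v\le2\lambda$ and $u\le\bar u\le6\lambda2^{-J}$. With $c=\log_2(360J)\ge2$, its length is at most

$$\lambda\,(360J)^{J+1}\,2^{J^2/2}\le\lambda\,2^{(J+c)^2/2}.$$

Put $\sigma=\sqrt{2\log_2N}$, and take the largest $J$ with $J+c\le\sigma-4$. It exists for large $N$, and maximality gives $2^{-J}\le C\sigma/\Lambda_N$. The bound on the length follows from $(\sigma-4)^2/2\le\sigma^2/2-2\sigma$. Each of the $2J+1$ operations adds at most one state to a layer, and each added state is reached with positive probability. □

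### 4.4 Proof (lower bound) – Step 2

We now use the whole network. Let $n_j$ be the number of paths of $G$ with $j$ arcs. Choose $j\le d$ such that

$$n_j\Lambda_N^j\ge\Phi_G(\Lambda_N)/(d+1).$$

**Lemma 4.** *There are sets of vertices $V_0,\dots,V_j$ and positive integers $D_0,\dots,D_j$ such that $|V_0|=D_0$, each vertex of $V_{i-1}$ has at least $D_i$ out-neighbours in $V_i$, and*

$$D_0D_1\cdots D_j\ge n_j/(2+2\log_2p)^j.$$

*Proof.* Start with all the paths $(\gamma_0,\dots,\gamma_j)$, and let $V_j$ be the set of all vertices. Suppose that $V_i$ has been defined, and that the retained paths have $\gamma_i\in V_i$. For each of them, the number of out-neighbours of $\gamma_{i-1}$ in $V_i$ lies in $[D,2D)$ for one of at most $1+\log_2p$ powers of two $D$. Let $D_i$ be the most frequent value. Let $V_{i-1}$ be the set of vertices whose number of out-neighbours in $V_i$ lies in $[D_i,2D_i)$, and retain the paths with $\gamma_{i-1}\in V_{i-1}$.

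At the end, put $D_0=|V_0|$. At least $n_j/(1+\log_2p)^j$ paths remain, and their number is at most $D_0\prod_{i=1}^j(2D_i)$. □

Put $\lambda=\lceil2\ln(8(d+1)(R+1))\rceil$. The hypothesis $(d+1)(R+1)\le\Lambda_N$ gives $\lambda\le C\sqrt{\log_2N}$. Let $\mathsf T$ be the track of Lemma 3, and let $\mathsf B_i$ be the lottery with success probability $\min(1,\lambda/D_i)$. A *block* is the series

$$\mathsf B_0,\ \mathsf T,\ \mathsf B_1,\ \mathsf T,\ \dots,\ \mathsf T,\ \mathsf B_j.$$

Our chain is the series of $R+1$ blocks, and the target is its final state $+$. Its length is at most $\Lambda_N(1+\lambda N/\Lambda_N^2)$, which is at most $N$ for large $N$. The final states are made absorbing. A single run passes one block with probability at most

$$\frac{\lambda^{j+1}}{D_0\cdots D_j}\Big(\frac{C\lambda\sqrt{\log_2N}}{\Lambda_N}\Big)^j\le\frac{(C\log_2(pN))^{3(d+1)}}{\Phi_G(\Lambda_N)}.\tag{14}$$

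The system passes a block as follows. The processors of $V_0$ play $\mathsf B_0$. For $1\le i\le j$, a winner of $\mathsf B_{i-1}$ in $V_{i-1}$ is chosen as leader. In the same round, $D_i$ of its out-neighbours in $V_i$ copy its state. They act as its followers on $\mathsf T$, and those which pass $\mathsf T$ play $\mathsf B_i$. All this copying is along arcs of $G$. In the round of $\mathsf B_j$, except in the last block, all the processors copy a winner. So there are at most $R$ synchronizations. If at some stage there is no winner, the system is frozen.

By Markov's inequality, more than half of the followers fail on $\mathsf T$ with probability at most $2e^{-\lambda}\le e^{-\lambda/2}$. If at least $D_i/2$ processors play $\mathsf B_i$, they all lose with probability at most $e^{-\lambda/2}$. Hence

$$F\le2(d+1)(R+1)e^{-\lambda/2}\le1/4.$$

The lower bound of Theorem 1 now follows from (5) and (14). □

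### 4.5 An annealing example

We prove Theorem 2. The idea is to make each layer of a track so much larger than the previous one that the annealing process moves forward at every temperature.

Fix an integer $\lambda$ with $pe^{-\lambda}\le1/10$. Put in series $p-1$ copies of the track of Lemma 3. Let $E_0,\dots,E_m$ be the layers and $Q_1,\dots,Q_m$ the kernels of this series. For large $N$ we have $|E_t|\le N$ and $m\le p\lambda N/\Lambda_N^2$.

First run rule (2) on this series, using the order of the layers in place of $U$. At the start of each copy, the processors which have not failed form a set $\{k,\dots,p\}$, possibly empty, and are at the origin of the copy. The others follow the line of worst states. If $k<p$, processors $k$ and $k+1$ thus behave as a leader and a follower. So, with probability at least $1-e^{-\lambda}$, the index $k$ increases by at most one during the copy. It follows that processor $p$ ends at $+$ with probability at least $9/10$.

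We now construct the landscape. Let $\varepsilon=N^{-2}$, and let $L$ be the power of two in $[N^3,2N^3)$. Replace each $x\in E_t$ by $L^t$ states $(x,i)$. For $x\in E_t$ and $y\in E_{t+1}$, put

$$q\big((x,i),(y,i')\big)=q\big((y,i'),(x,i)\big)=(1-\varepsilon)\,Q_{t+1}(x,y)\,L^{-t-1}.$$

From a state of layer $t<m$, the total forward mass is $1-\varepsilon$. From any state, the total backward mass is at most $N/L\le\varepsilon$. Make the $L^m$ copies of the final state $+$ the leaves of a complete binary tree, with root $x_*$, and put $q=1/3$ on its edges in both directions. The depth of this tree is $m\log_2L=o(N)$. Put the remaining mass on the diagonal. Then $q$ is a symmetric irreducible Markov kernel.

On the tree, let $U$ be the distance to $x_*$. Extend it so that $U(x,i)$ depends only on $x$, is strictly smaller in later layers, and within a layer is strictly smaller for better states. The states outside the tree then have higher energy than the leaves, and $x_*$ is the unique minimizer.

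A forward proposal is accepted at every temperature. Given that the proposal is forward, the first coordinate moves by $Q_{t+1}$. So, except with probability $N\varepsilon$, a single run follows the track for $m$ steps and, if it arrives at $-$, stays there until time $N$. It therefore visits $x_*$ with probability at most $u^{p-1}+1/N$, with $u$ as in Lemma 3. This proves (i).

In the same way, all $p$ processors move forward during the first $m$ rounds, except with probability $pm\varepsilon$. So processor $p$ is at a leaf at time $m$ with probability at least $9/10-o(1)$. At temperature zero its energy never increases. Once in the tree, its energy decreases in each round with conditional probability at least $1/3$, until it vanishes. Since $m$ and the depth are both $o(N)$, we get $P(Z_N^p=x_*)\ge9/10-o(1)$ at temperature zero. For fixed $N$ this probability is continuous as $T\to0$, which proves (ii). □

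### 4.6 Networks with a cycle

For completeness, we show that acyclicity cannot be dropped. The mechanism is that of "go with the winners" [1].

**Proposition 4.** *If $G$ contains a directed cycle and $N\ge100p$, then*

$$\tfrac12\,e^{\lfloor N/p\rfloor/18}\le S(G,0,N)\le30\,p^{N+1}.$$

*Proof.* There are at most $p^{N+1}$ sequences of ancestors, so $1-F\le p^{N+1}(1-f)$ by Sect. 2.2. The upper bound follows from Proposition 3.

For the lower bound, put $n=\lfloor N/p\rfloor$ and take $n$ periods of $p$ rounds. The chain is a counter. It increases by one with probability $1/2$ in the first round of each period, and is otherwise constant. The target is the set of values at least $2n/3$.

Each processor on the cycle copies its predecessor whenever the latter is ahead. At the end of each period they all hold the same value, and this value has increased with probability at least $3/4$. Hoeffding's inequality gives $1-f\le e^{-n/18}$ and $F\le e^{-n/72}\le1/4$. We conclude by (5). □

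## 5 Conclusion

At a finite horizon, the largest possible benefit of interaction is determined by the communication graph. On a fixed acyclic graph, each arc of a longest path is worth a factor $2^{\sqrt{2\log_2N}}$, up to logarithms. Such schemes can beat the same number of independent processors by an unbounded factor, but not by a power of $N$ when they succeed with probability at least $1/2$. A bounded number of synchronizations does not change this, whereas permanent feedback between two processors does.

These are worst case statements, and the extremal landscapes are built for the purpose. They complement the theorem of [12] for a fixed landscape, and do not imply it. We have not determined the power of the logarithm in Theorem 1, nor the exponential rate in Proposition 4. Our proofs also require that all processors use the same kernel in each round, so they do not cover the scheme with several temperatures tested by C. Graffigne [7].
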